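# Overfitting in the cost-sensitive constrained Lasso: a sharp three-quarter law for overlapping groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-sensitive constrained Lasso fits a sparse regression model subject to bounds on the training error of $L$ possibly overlapping groups. We determine how far these bounds carry over to new data. With $p$ predictors, the worst-case difference between the test and training errors of a group of size $n\ge p$ is, up to logarithmic factors,
$$\frac1{\sqrt n}+\frac pn+\Big(\frac{\min\{L,p\}}{n}\Big)^{3/4},$$
whereas uniform convergence gives $\sqrt{p/n}$. The upper bound holds with high probability for all groups at once. It requires neither a true linear model nor an eigenvalue condition, and its second term counts only the selected predictors.

An explicit example shows that the exponent $3/4$ is exact. The third term is caused by imposing the constraints exactly: a smoothed convex formulation removes it for every pattern of overlap.

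## 1 Introduction

Let $(y_i,x_i)$, $i=1,\dots,N$, be observations of a response and $p$ predictors, and let $G_1,\dots,G_L$ be groups of individuals of interest. The cost-sensitive constrained Lasso (CSCLasso) of Blanquero, Carrizosa, Ramírez-Cobo and Sillero-Denamiel [3] minimizes the Lasso objective while keeping the mean squared error (MSE) of each group below a threshold. The groups need not be disjoint.

The thresholds are enforced on the training sample, but the user needs them to hold on new individuals. In the experiments of [3] they are exceeded on test sets, more often when $p$ is large and the groups are small. The consistency theorem of [3] does not address this, because it keeps the feasible set fixed.

In this paper we find the worst-case order of the *optimism*, that is, the test error minus the training error of a group. Table 1 summarizes the results. In particular, optimism at most $\varepsilon$ requires groups of size about $\varepsilon^{-2}+p\,\varepsilon^{-1}+\min\{L,p\}\,\varepsilon^{-4/3}$, in place of $p\,\varepsilon^{-2}$.

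| | Optimism in a group of size $n$ | Case $p=L=\sqrt n$ |
|---|---|---|
| Uniform convergence bound | $(p/n)^{1/2}$ | $n^{-1/4}$ |
| CSCLasso (Theorems 1 and 2) | $n^{-1/2}+p/n+(\min\{L,p\}/n)^{3/4}$ | $n^{-3/8}$ |
| Smoothed CSCLasso (Theorem 3) | $n^{-1/2}+p/n$ | $n^{-1/2}$ |

*Table 1: Worst-case orders, without logarithmic factors.*

Out-of-sample feasibility is usually proved by uniform convergence, both in stochastic programming [15] and in constrained learning [5, 11]. The closest refinement is due to Oliveira and Thompson [10]. Under a constraint qualification, they localize the bound to the near-optimal set of the population problem, which helps when that set is small. Cotter et al. [6] improve feasibility by changing the algorithm and using a second sample. Without random constraints, Carmon, Livni and Yehudayoff [4] showed that convex empirical risk minimizers beat uniform convergence. Stability bounds for empirical saddle points [16] use strong concavity or an added regularizer, whereas the CSCLasso Lagrangian is linear in the multipliers. Multi-group learning [12, 13] also treats overlapping groups, but it combines different predictors in different regions instead of fitting a single model.

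The first two terms of our rate are familiar. The expected optimism of least squares is proportional to $p/n$ [7], and for the Lasso $p$ is replaced by the expected number of selected predictors [17]. Fixed convex constraints can only reduce the degrees of freedom of least squares [8]. The third term shows that convex constraints which depend on the responses behave differently. To our knowledge, neither the upper nor the lower bound with this term was known.

Section 2 describes the model, Section 3 states the results, and Section 4 gives the worst-case example. Section 5 discusses limitations and extensions. The proofs are in the Appendix.

## 2 The test error of the CSCLasso: definition and key aspects

### 2.1 Definition

The observations $(y_i,x_i)\in\mathbb R\times\mathbb R^p$ are independent, and each may have its own distribution. This covers fixed designs, random designs and data from distinct sources. An intercept counts as a predictor. The groups are fixed nonempty subsets of $G_0=\{1,\dots,N\}$, and $n_l=|G_l|$. The test sample $(\tilde y_i,\tilde x_i)_{i\le N}$ is an independent copy of the training sample. For $l=0,\dots,L$, put
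$$MSE_l(\beta)=\frac1{n_l}\sum_{i\in G_l}(y_i-x_i^\top\beta)^2,\qquad MSE_l^{test}(\beta)=\frac1{n_l}\sum_{i\in G_l}(\tilde y_i-\tilde x_i^\top\beta)^2 .$$
Given thresholds $f_l$ and a convex penalty $g:\mathbb R^p\to[0,\infty)$, the CSCLasso is
$$\min_\beta\ MSE_0(\beta)+g(\beta)\qquad\text{s.t.}\quad MSE_l(\beta)\le f_l,\quad l=1,\dots,L. \tag{1}$$
In [3], $g(\beta)=\lambda\|\mathcal A\beta\|_1$. We write $\hat s$ for the number of nonzero coefficients of a solution $\hat\beta$. The case $p>N$ is allowed.

### 2.2 The role of the residuals and the multipliers

Our conditions concern the computed solution, not the distribution. Fix $M>0$ and $\Lambda\ge1$. A solution of (1) is called **regular** if

- all its training and test residuals are at most $M$ in absolute value, and
- it has Karush–Kuhn–Tucker multipliers $\eta_1,\dots,\eta_L\ge0$ with $\sum_l\eta_l\le\Lambda$.

The first condition sets the scale of the errors. The second is mild, since $\Lambda$ enters only through
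$$\kappa=\log(4NpL\Lambda/\delta),$$
where $\delta\in(0,1)$ is the failure probability. If some $\beta$ satisfies every constraint with slack $\zeta>0$, then multipliers exist and their sum is at most $(MSE_0(\beta)+g(\beta))/\zeta$. Thus a polynomially small slack costs only logarithmic factors.

Throughout, $C\ge1$ and $c>0$ denote absolute constants whose values may change.

## 3 Theoretical properties

### 3.1 Out-of-sample control

The following is our main result.

**Theorem 1.** *With probability at least $1-\delta$, every regular solution $\hat\beta$ of (1) satisfies, for all $l=0,\dots,L$,*
$$MSE^{test}_l(\hat\beta)-MSE_l(\hat\beta)\le CM^2\kappa^3\left[\frac1{\sqrt{n_l}}+\frac{\hat s}{n_l}+\Big(\frac{\min\{L,p\}}{n_l}\Big)^{3/4}\right]. \tag{2}$$

Each group is governed by its own size, however small the groups that intersect it. When $L\le p$, the number of candidate predictors appears only inside the logarithm.

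The hypotheses do not make $\hat\beta$ concentrate around a population solution. The multipliers may differ by many orders of magnitude, so the fit on lightly weighted observations can react strongly to the noise in heavily weighted ones. We handle this in two ways.

For $L\le p$, we reveal the observations in an adaptive order, chosen by the multipliers of auxiliary problems. The fit on each observation can then be forecast before that observation is seen.

For $L>p$, we attach a box to each possible sample, with a volume that grows exponentially with the optimism. After a correction by the logarithms of the observation weights, convexity forces these boxes to have large disjoint subsets. Hence few samples can have large optimism.

Theorem 1 tells the user how much to tighten the thresholds.

**Corollary 1.** *Fix $s\le p$, and let $\Delta_l$ be the right-hand side of (2) with $\hat s=s$. Let $\beta^\circ$ be a fixed vector whose residuals are almost surely bounded by $M$, with $E[MSE_l(\beta^\circ)]\le f_l-2\Delta_l$ for all $l\ge1$. With probability at least $1-2\delta$, problem (1) with thresholds $f_l-\Delta_l$ is feasible, and each of its regular solutions with $\hat s\le s$ satisfies*
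$$MSE_l^{test}(\hat\beta)\le f_l\quad(l\ge1),\qquad MSE_0^{test}(\hat\beta)+g(\hat\beta)\le E[MSE_0(\beta^\circ)]+g(\beta^\circ)+2\Delta_0 .$$

### 3.2 Sharpness of the exponent

**Theorem 2.** *Let $n=2mk$, where the positive integers $m,k$ satisfy $k\ge C\log n$ and $m\ge C\sqrt{k\log n}$. There is an instance of (1) with $p=L=m+1$, $N\le3n$, $n_1=\dots=n_L=n$, $g(\beta)=\|\beta\|_1$ and a fixed orthogonal design, for which the following holds with probability at least $0.9$. The problem has a unique solution, which is regular for $M=3$ and $\Lambda=n^2$, and*
$$MSE_L(\hat\beta)=f_L,\qquad MSE_L^{test}(\hat\beta)\ge f_L+\frac{(L/n)^{3/4}}{30(\log n)^{1/4}} .$$

The conditions amount to $(n\log n)^{1/3}\lesssim L\lesssim n/\log n$. For other $L\le n$, the term $(L/n)^{3/4}$ is at most a logarithmic factor times $n^{-1/2}+L/n$. The terms $n^{-1/2}$ and $p/n$ already occur for ordinary least squares.

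One can increase $p$ by adding null predictors, and $L$ by repeating constraints. One can adjust $n$ by adding null observations and rescaling the penalty and thresholds. Therefore the second row of Table 1 is sharp, up to logarithms, for all $L$ and all $p\le n$.

### 3.3 A smoothed formulation

The third term is a property of the estimator and can be avoided. We use the classical exponential penalty [2], with a width that depends on the group. Let $\alpha_l=p+\sqrt{n_l}+\log(8L)$, and consider the convex problem
$$\min_\beta\ MSE_0(\beta)+g(\beta)+\frac{M^2}{NL}\sum_{l=1}^L\exp\Big(\frac{n_l\,(MSE_l(\beta)-f_l)}{M^2\alpha_l}\Big). \tag{3}$$

**Theorem 3.** *Define $\kappa$ with $\Lambda=1$. With probability at least $1-\delta$, every solution $\tilde\beta$ of (3) whose training and test residuals are bounded by $M$ satisfies*
$$MSE_l^{test}(\tilde\beta)-MSE_l(\tilde\beta)\le CM^2\kappa^2\Big[\frac1{\sqrt{n_l}}+\frac p{n_l}\Big],\qquad l=0,\dots,L. \tag{4}$$
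*Moreover, whenever (1) is feasible with optimal value $v$, every solution of (3) satisfies*
$$MSE_0(\tilde\beta)+g(\tilde\beta)\le v+\frac{M^2}N,\qquad MSE_l(\tilde\beta)\le f_l+\frac{M^2\alpha_l}{n_l}\log\Big(L+\frac{LNv}{M^2}\Big)\quad(l\ge1). \tag{5}$$

Hence the test error of $\tilde\beta$ exceeds each threshold by at most $M^2(n_l^{-1/2}+p/n_l)$, up to logarithms.

## 4 A worst-case example

Table 2 describes the instance of Theorem 2. Here $e_j$ is the $j$-th unit vector of $\mathbb R^L$, $L=m+1$, and the $\epsilon_i$ are independent uniform signs.

| Set | Size | $x_i$ | $y_i$ |
|---|---|---|---|
| $A_j$, $j\le m$ | $k$ | $e_j$ | $2+\epsilon_i$ |
| $B_j$, $j\le m$ | $k$ | $e_j$ | $0$ |
| $A_L$ | $mk$ | $e_L$ | $2$ |
| $Z$ | $n-2k$ | $0$ | $0$ |

*Table 2: The observations in Theorem 2.*

The groups are $G_j=A_j\cup B_j\cup Z$ for $j\le m$, and $G_L=A_1\cup\dots\cup A_m\cup A_L$. The set $Z$ only equalizes their sizes. With $\gamma=\sqrt{4\log n/k}$, the thresholds are $f_j=(3k+4k\gamma)/n$ and $f_L=3/2$.

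Informally, the noise changes the sum of squares of $G_j$ by about $\sqrt k$. Since the constraint is quadratic and has little slack, the fitted values move by about $k^{1/4}$ in Euclidean norm. The movement is correlated with the noise in $A_j$. The group $G_L$ accumulates $m$ such effects, and $mk^{1/4}/n$ has order $(m/n)^{3/4}$.

## 5 Conclusions and extensions

We have found the worst-case optimism of the CSCLasso up to logarithmic factors. It is smaller than uniform convergence suggests, and it can be polynomially larger than that of the smoothed problem (3).

The results have three limitations.

- Group memberships are fixed. If they are sampled, the theorems hold conditionally on them, for a test sample of the same composition.
- The penalty and thresholds are fixed. A choice among $K$ prespecified settings is covered by replacing $\delta$ with $\delta/K$. Thresholds from a pilot fit, as proposed in [3], are covered when they are computed from an independent sample.
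- The powers of $\kappa$ have not been optimized.

It remains open whether $\min\{L,p\}$ in (2) can be replaced by $\min\{L,\hat s\}$. This matters for very sparse fits with many groups, where the uniform bound of order $\sqrt{\hat s/n_l}$ can be smaller than (2).

## Appendix: proofs

### Common framework

Fix one of $G_0,\dots,G_L$, call it $T$, and let $n=|T|$. By rescaling, assume $M=1$.

For $i\in T$, draw two independent copies $(y_i^\pm,x_i^\pm)$ of observation $i$ and an independent uniform sign $\sigma_i$. Use copy $\sigma_i$ for training and the other for testing. This preserves the joint distribution of the two samples. We condition on everything except $\sigma\in\{\pm1\}^T$.

An event is *likely* if its conditional probability is at least $1-e^{-3\kappa}$. Each proof uses at most eight likely events per group, and $8(L+1)e^{-3\kappa}\le\delta$.

Let $\mathcal B$ be the set of $\beta$ with $\|\beta\|\le R$ whose $2N$ residuals all lie in $[-1,1]$. It is compact and convex, and it does not depend on $\sigma$. We may assume it is nonempty. No bound below depends on $R$, so it suffices to treat solutions in $\mathcal B$ and let $R\to\infty$.

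Let $\ell_i(\beta)$ be the squared training residual of observation $i$. For $i\in T$, let $\ell_i^\pm$ be the squared residuals of the two copies, and put $a_i=(\ell_i^++\ell_i^-)/2$ and $b_i=(\ell_i^--\ell_i^+)/2$. The training loss is $a_i-\sigma_ib_i$ and the test loss is $a_i+\sigma_ib_i$. So the optimism in $T$ is
$$\tfrac2n\langle\sigma,b(\beta)\rangle,\qquad b=(b_i)_{i\in T}.$$
For $\beta,\beta'\in\mathcal B$,
$$|b_i(\beta)|\le\tfrac12,\qquad (b_i(\beta)-b_i(\beta'))^2\le2\sum_\pm\big((x_i^\pm)^\top(\beta-\beta')\big)^2. \tag{6}$$
We also write $h_0=N(MSE_0+g)$ and $h_l=n_l(MSE_l-f_l)$ for $l\ge1$.

**Quadratic growth.** Suppose $\beta^*$ minimizes $\Psi$ over a convex set, $Q$ is a quadratic form, and $\Psi(\beta)-Q(\beta-\beta^*)$ is convex. This last function has the same directional derivatives as $\Psi$ at $\beta^*$. Hence $\Psi(\beta)-\Psi(\beta^*)\ge Q(\beta-\beta^*)$ on the set. In particular, suppose the set lies in $\mathcal B$ and $\Psi$ is a convex function plus $\sum_i\omega_ia_i$ with $\omega_i\ge0$. Then (6) gives
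$$\Psi(\beta)-\Psi(\beta^*)\ge\tfrac14\sum_i\omega_i\,(b_i(\beta)-b_i(\beta^*))^2. \tag{7}$$

**Nets.** For each $s\le p$ there is a set $\mathcal N_s\subset\mathcal B$ with $\log|\mathcal N_s|\le Cs\kappa$ and the following property. Every $\beta\in\mathcal B$ with at most $s$ nonzero entries has a $\bar\beta\in\mathcal N_s$ with $\|b(\beta)-b(\bar\beta)\|_\infty\le1/N$. Indeed, there are at most $p^s$ supports of size $s$. For each, the residual vectors lie in an affine section of $[-1,1]^{2N}$ of dimension at most $s$, and the usual volume bound applies.

A regular solution minimizes $\sum_iW_i\ell_i+Ng$, where
$$W_i=1+\sum_{l\ge1:\ i\in G_l}w_l,\qquad w_l=N\eta_l/n_l .$$
Thus $1\le W_i\le2N\Lambda$ and $0\le\log W_i\le\kappa$. Apply the conic Carathéodory theorem to $\sum_l\eta_l(\nabla MSE_l(\hat\beta),1)$. It lets us choose the multipliers so that at most $p+1$ are nonzero, without changing their sum, and we always do so.

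Rounding each $w_l$ down to a multiple of $1/(NL)$ gives a fixed set $\mathcal W\subset[1,2N\Lambda]^N$ with $\log|\mathcal W|\le C\kappa\min\{L,p\}$. Every $W$ as above has a $\bar W\in\mathcal W$ with $\bar W_i\le W_i\le\bar W_i+1/N$ for all $i$.

**Predictable vectors.** A vector $d=d(\sigma)$ is *predictable* if the signs can be revealed one at a time so that the next index $i$ and the value $d_i$ are determined by the signs already revealed.

**Lemma 1.** *If $d$ is predictable and $\rho,z>0$, then $\Pr(\langle\sigma,d\rangle>\rho\|d\|^2+z/\rho)\le e^{-z}$.*

*Proof.* Since $\cosh x\le e^{x^2/2}$, successive conditioning shows that $\exp(2\rho\langle\sigma,d\rangle-2\rho^2\|d\|^2)$ has mean at most 1. Apply Markov's inequality. ∎

We combine this standard inequality with union bounds over the nets, as in the offset method of [9]. For $\rho\le1$ and bounded entries, changing every entry by $O(1/N)$ changes both sides by $O(1)$. These errors are absorbed into the constants.

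### Proof of Theorem 1 when $L\le p$

We first construct the forecast.

**Lemma 2.** *There is a predictable $P\in[-\frac12,\frac12]^T$ such that, on the intersection of two likely events, every solution $\hat\beta\in\mathcal B$ of (1) satisfies*
$$\|b(\hat\beta)-P\|^2\le C\kappa\big(\sqrt{nL}+\hat s\big).$$

*Proof.* The signs are revealed in stages. Suppose the set $U\subset T$ of unrevealed indices is nonempty. Put
$$I=\{l\ge0:G_l\cap U\ne\emptyset\},\qquad K=\{\beta\in\mathcal B:h_l(\beta)\le0\text{ for all }l\notin I\},$$
and, for $l\in I$,
$$\bar h_l=h_l+\sum_{i\in G_l\cap U}\sigma_ib_i+\tau_l,\qquad\tau_l=\sqrt{3\kappa|G_l\cap U|}.$$
Note that $0\in I$. In $\bar h_l$ each unrevealed loss has been replaced by $a_i$, so $K$ and the $\bar h_l$ depend only on revealed signs.

Suppose $K\ne\emptyset$, and consider minimizing $\bar h_0$ over $K$ subject to $\bar h_l\le0$ for $l\in I\setminus\{0\}$.

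(a) If this problem is feasible, let $\beta^*$ be a solution and $V$ its value. Then $\beta^*$ minimizes over $K$ the maximum of $\bar h_0-V$ and the other $\bar h_l$, and the minimum is 0.

(b) If it is infeasible, let $\beta^*$ minimize $\max_{l\in I\setminus\{0\}}\bar h_l$ over $K$, and put $V=0$. The minimum is positive.

In both cases the minimax theorem gives a nonzero vector $(v_l)_{l\in I}\ge0$, with $v_0=0$ in case (b), such that
$$\beta^*\text{ minimizes }\ \Psi=\sum_{l\in I}v_l\bar h_l-v_0V\ \text{ over }K,\qquad\Psi(\beta^*)\ge0. \tag{8}$$
If $K=\emptyset$, no solution of (1) lies in $\mathcal B$. To keep the procedure defined, take any $\beta^*\in\mathcal B$ and let $v$ be supported on $l=0$.

For $i\in U$ put $\omega_i=\sum_{l\in I:\,i\in G_l}v_l$. These numbers are not all zero. Rescale $v$ by the largest factor for which, for every $i\in U$, the total of $\omega_i$ over this and all earlier stages is at most 1. Reveal the signs whose total has reached 1. The procedure ends after at most $n$ stages. Define
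$$P_i=\sum_{\text{stages with }i\in U}\omega_i\,b_i(\beta^*).$$
This is a convex combination, known before $\sigma_i$ is revealed. Thus $P$ is predictable.

By Hoeffding's inequality and a union bound, it is likely that
$$\Big|\sum_{i\in G_l\cap U}\sigma_ib_i(\beta^*)\Big|\le\tau_l\qquad\text{at every stage and for every }l\in I. \tag{9}$$
Assume (9), and let $\hat\beta\in\mathcal B$ solve (1). Then $\hat\beta\in K$, and $h_l(\beta^*)\le\bar h_l(\beta^*)$ for $l\in I$. In case (a), $\beta^*$ is therefore feasible for (1), so $h_0(\hat\beta)\le h_0(\beta^*)\le V$. In both cases $\sum_lv_lh_l(\hat\beta)-v_0V\le0$. Now (7), (8) and (9) give
$$\frac14\sum_{i\in U}\omega_i\big(b_i(\hat\beta)-b_i(\beta^*)\big)^2\le\Psi(\hat\beta)\le\sum_{i\in U}\omega_i\sigma_i\big(b_i(\hat\beta)-b_i(\beta^*)\big)+2\sum_{l\in I}v_l\tau_l. \tag{10}$$

We sum (10) over the stages. For each $l$, the total of $v_l$ is at most 1. To see this, take an index $i\in G_l\cap T$ that is revealed last: whenever $l\in I$, we have $i\in U$ and $v_l\le\omega_i$. Also, the total of $\sum_lv_l|G_l\cap U|=\sum_{i\in U}\omega_i$ is $n$. By the Cauchy–Schwarz inequality, the total of $\sum_lv_l\tau_l$ is at most $\sqrt{3\kappa(L+1)n}$. With $d=b(\hat\beta)-P$, Jensen's inequality yields
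$$\tfrac14\|d\|^2\le\langle\sigma,d\rangle+2\sqrt{3\kappa(L+1)n}.$$
Apply Lemma 1 to $b(\bar\beta)-P$ for all $s\le p$ and $\bar\beta\in\mathcal N_s$. It is likely that $\langle\sigma,d\rangle\le\frac18\|d\|^2+C\kappa(\hat s+1)$, and the claim follows. ∎

We now prove (2). We may assume $L\le n$, since the optimism is at most 1. For each $\bar W\in\mathcal W$, split $T$ into at most $C\kappa$ blocks
$$T_j=\{i\in T:2^j\le\bar W_i<2^{j+1}\},\qquad j\ge0.$$
Put $\Phi=\sum_{i\le N}\bar W_i\ell_i+Ng$, and let $\beta^j$ minimize $\Phi+\sum_{i\in T_j}\bar W_i\sigma_ib_i$ over $\mathcal B$. This function does not depend on the signs in $T_j$, and we choose $\beta^j$ not to depend on them either.

Let $\hat\beta\in\mathcal B$ be regular, and let $\bar W$ approximate its weights. Then $\Phi(\hat\beta)\le\Phi(\beta^j)+1$. Define vectors supported on $T_j$ by
$$r^j_i=b_i(\hat\beta)-b_i(\beta^j),\qquad d^j_i=b_i(\beta^j)-P_i\qquad(i\in T_j).$$
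Thus $b(\hat\beta)=P+\sum_j(d^j+r^j)$. By (7),
$$\tfrac14\|r^j\|^2\le1+\sum_{i\in T_j}2^{-j}\bar W_i\,\sigma_ir_i^j .$$
For fixed $\bar W$ and $j$, and with $\hat\beta$ replaced by a fixed net point, both $r^j$ and $(2^{-j}\bar W_ir^j_i)_i$ are predictable: reveal the signs outside $T_j$ first. Apply Lemma 1 with $\rho=1$ and $\rho=1/32$ respectively, and take a union bound over $\mathcal W$, $j$ and the nets. On two likely events,
$$\|r^j\|^2\le C\kappa(\hat s+L),\qquad\langle\sigma,r^j\rangle\le C\kappa(\hat s+L). \tag{11}$$

For fixed $\bar W$ and $j$, the vector $d^j$ is also predictable. Reveal the signs outside $T_j$ first, and then those in $T_j$ in the order requested by the procedure of Lemma 2. Here the union bound runs over $\mathcal W$ and $j$ only. With $\rho=(L/n)^{1/4}$, it is therefore likely that
$$\sum_j\langle\sigma,d^j\rangle\le\rho\sum_j\|d^j\|^2+C\kappa^2L/\rho .$$
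By Lemma 2 and (11),
$$\sum_j\|d^j\|^2\le2\|b(\hat\beta)-P\|^2+2\sum_j\|r^j\|^2\le C\kappa^2(\sqrt{nL}+\hat s).$$
Finally, Lemma 1 makes $\langle\sigma,P\rangle\le C\kappa\sqrt n$ likely. Adding the three contributions gives
$$\langle\sigma,b(\hat\beta)\rangle\le C\kappa^2\big(\sqrt n+\hat s+L^{3/4}n^{1/4}\big),$$
which proves (2) in this case. ∎

### Proof of Theorem 1 when $L>p$

We use a volume count of the kind behind Kraft's inequality and Tuza's set-pair inequality [14].

Let $\Omega\subset\{\pm1\}^T$ and $0<t\le\frac12$. Suppose a vector $F^\sigma\in[-1,1]^T$ is given for each $\sigma\in\Omega$. For $u\in[-1,1]^T$, define the *margins* and the *box* of $\sigma$ by
$$\mu_i=\sigma_i(u_i+tF_i^\sigma),\qquad\Pi_\sigma=\{u\in[-1,1]^T:\mu_i>0\text{ for all }i\}.$$

**Lemma 3.** *Suppose each $\Pi_\sigma$ has a measurable subset, its core, with at least half its volume, and that the cores are pairwise disjoint. Then*
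$$\Pr\big(\sigma\in\Omega,\ \langle\sigma,F^\sigma\rangle>tn+4\kappa/t\big)\le e^{-3\kappa}.$$

*Proof.* The volume of $\Pi_\sigma$ is $\prod_i(1+t\sigma_iF_i^\sigma)\ge\exp(t\langle\sigma,F^\sigma\rangle-t^2n)$. These volumes sum to at most $2\cdot2^n$. Markov's inequality gives the bound $2e^{-4\kappa}$. ∎

If $u$ is uniform on $\Pi_\sigma$, the margins are independent. Each is uniform on an interval with left endpoint 0 and length in $[\frac12,\frac32]$. So, for $0<r\le1$,
$$\Pr(\mu_i\le r)\le2r,\qquad E\big[\mu_i^{-1}\mathbf 1\{\mu_i\ge r\}\big]\le2\log(2/r). \tag{12}$$
Primes will denote the objects attached to a second vector $\sigma'\ne\sigma$, and $D=\{i:\sigma_i\ne\sigma_i'\}$. At a common point of the two boxes,
$$0<\mu_i+\mu_i'=t\sigma_i(F_i-F_i')\qquad(i\in D). \tag{13}$$

Put $\theta=(p/n)^{1/4}$. We may assume $\theta\le1/(2\kappa)$, since otherwise (2) is trivial. Then $\theta(1+\kappa)\le1$.

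**Step 1: two likely events.** By Hoeffding's inequality over $\mathcal N_p\times\mathcal W$, it is likely that every regular solution $\beta\in\mathcal B$, with its weights $W$, satisfies
$$\Big|\sum_{i\in T}\sigma_ib_i(\beta)\log W_i\Big|\le C\kappa^{3/2}\sqrt{np}. \tag{14}$$
For $\bar W\in\mathcal W$ define
$$H_0=n^{-3}\sum_{i\in T}\sum_\pm x_i^\pm(x_i^\pm)^\top,\qquad H=H_0+\sum_{i\in T}\bar W_ix_i^{\sigma_i}(x_i^{\sigma_i})^\top,\qquad q_i=\bar W_i\sum_\pm(x_i^\pm)^\top H^{-1}x_i^\pm .$$
Inverses and determinants are taken on the span of the $x_i^\pm$. We claim it is likely that
$$\sum_{i\in T}\min\{1,q_i\}\le Cp\kappa\qquad\text{for all }\bar W\in\mathcal W. \tag{15}$$

Number $T$ as $1,\dots,n$, and let $H_i$ be $H_0$ plus the first $i$ terms of the sum defining $H$. Put $\xi_i^\pm=\min\{1,\bar W_i(x_i^\pm)^\top H_{i-1}^{-1}x_i^\pm\}$. We use $\min\{1,x\}\le2\log(1+x)$ and the rank-one determinant formula, as in the elliptical potential lemma [1]. Since $H\preceq(1+2N\Lambda n^3)H_0$,
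$$\sum_i\xi_i^{\sigma_i}\le2\log(\det H/\det H_0)\le Cp\kappa .$$
Let $\bar\xi_i=(\xi_i^++\xi_i^-)/2$ and $d_i=(\xi_i^--\xi_i^+)/2$. Then $\bar\xi_i=\xi_i^{\sigma_i}+\sigma_id_i$, the vector $d$ is predictable, and $d_i^2\le\bar\xi_i/2$. Lemma 1 with $\rho=1$ and a union bound over $\mathcal W$ give $\sum_i\bar\xi_i\le Cp\kappa$. As $H\succeq H_{i-1}$, we have $\min\{1,q_i\}\le2\bar\xi_i$, and (15) follows.

Let $\Omega$ consist of those $\sigma$ that satisfy (14) and (15) and have a regular solution $\beta\in\mathcal B$ with
$$\langle\sigma,b(\beta)\rangle>C_1\kappa^3\big(\sqrt n+p^{3/4}n^{1/4}\big), \tag{16}$$
where $C_1$ is a large absolute constant. For each $\sigma\in\Omega$ fix such a $\beta$, with its $w$, $W$, $\bar W$ and $q$. Write $b_i=b_i(\beta)$, and set
$$\phi_i=b_i\log W_i,\qquad F_i^\sigma=b_i+\theta\phi_i\in[-1,1],\qquad t=c\min\{n^{-1/2},\ \theta/(p\kappa^2)\}.$$

**Step 2: the cores.** The core of $\Pi_\sigma$ is defined by
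$$\mu_i\ge\frac{32t}n\ \text{ for all }i,\qquad\mu_i\ge4t\ \text{ if }q_i>1,\qquad\sum_{i:\,q_i\le1}\frac{q_i}{\mu_i}\le\frac\theta{16t}. \tag{17}$$
By (12), (15) and Markov's inequality, the fraction of the box outside the core is at most
$$64t+Ctp\kappa+C\,\frac{tp\kappa}\theta\log\frac nt\le Cc\,\big(1+\log(1/c)\big).$$
We fix $c$ so that this is at most $\frac12$.

**Step 3: comparing two solutions.** For distinct $\sigma,\sigma'\in\Omega$, put
$$Q=\sum_{i\in T}W_i\big((x_i^{\sigma_i})^\top(\beta-\beta')\big)^2,\qquad Q'=\sum_{i\in T}W_i'\big((x_i^{\sigma_i'})^\top(\beta-\beta')\big)^2 .$$
Let $\mathcal L=h_0+\sum_{l\ge1}w_lh_l$ be the Lagrangian for $\sigma$, and $\mathcal L'$ the one for $\sigma'$. The saddle-point property and quadratic growth give
$$\mathcal L(\beta',w)-\mathcal L(\beta,w')\ge Q,\qquad\mathcal L'(\beta,w')-\mathcal L'(\beta',w)\ge Q'.$$
We add these, as in the usual stability argument [16]. Only the observations in $D$ remain:
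$$Q+Q'\le2\sum_{i\in D}\sigma_i(W_i'b_i-W_ib_i'). \tag{18}$$

Let $\nu_i=(W_i-W_i')/(\log W_i-\log W_i')$ be the logarithmic mean, equal to $W_i$ when $W_i=W_i'$. It satisfies $\min\{W_i,W_i'\}\le\nu_i\le(W_i+W_i')/2$. Direct expansion gives
$$W_i'b_i-W_ib_i'=(b_i-b_i')(W_i+\nu_i\log W_i')-\nu_i(\phi_i-\phi_i').$$
The factor $W_i+\nu_i\log W_i'$ also equals $W_i'+\nu_i\log W_i$, so it lies in $[0,(1+\kappa)\nu_i]$. Therefore
$$Q+Q'\le2\sum_{i\in D}\nu_i\big[(1+\kappa)|b_i-b_i'|-\sigma_i(\phi_i-\phi_i')\big]. \tag{19}$$

**Step 4: the cores are disjoint.** Suppose $u$ lies in both cores. By (13), for $i\in D$,
$$-t\theta\sigma_i(\phi_i-\phi_i')\le t|b_i-b_i'|-\mu_i-\mu_i'.$$
Multiply (19) by $t\theta$ and use $\theta(1+\kappa)\le1$ and $2\nu_i\le W_i+W_i'$. This gives
$$\begin{aligned}t\theta(Q+Q')&\le2\sum_{i\in D}\nu_i\big(2t|b_i-b_i'|-\mu_i-\mu_i'\big)\\&<\sum_{i\in T}W_i\big(2t|b_i-b_i'|-\mu_i/2\big)_++\sum_{i\in T}W_i'\big(2t|b_i-b_i'|-\mu_i'/2\big)_+ .\end{aligned} \tag{20}$$
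The last inequality is strict because $D\neq\emptyset$ and the margins are positive.

Consider the first of the two sums. Terms with $q_i>1$ vanish, by (17) and $|b_i-b_i'|\le1$. Since $\beta,\beta'\in\mathcal B$, we have $(\beta-\beta')^\top H(\beta-\beta')\le Q+8/n^2$. So, when $q_i\le1$, (6) and $W_i\le2\bar W_i$ give
$$|b_i-b_i'|\le2\sqrt{q_iQ/W_i}+4/n .$$
Use (17) and the inequality $(A-B)_+\le A^2/(4B)$ for $B>0$. The $i$-th term is at most
$$W_i\big(4t\sqrt{q_iQ/W_i}-\mu_i/4\big)_+\le16t^2Q\,q_i/\mu_i .$$
By (17) again, the first sum is at most $t\theta Q$. By symmetry, the second is at most $t\theta Q'$. This contradicts (20).

**Step 5: conclusion.** We have $\theta\sqrt{np}=p/\theta=p^{3/4}n^{1/4}$. Hence both $tn+4\kappa/t$ and, by (14), $\theta|\langle\sigma,\phi\rangle|$ are at most $C\kappa^3(\sqrt n+p^{3/4}n^{1/4})$, with $C$ independent of $C_1$. For $C_1$ large, (16) therefore implies $\langle\sigma,F^\sigma\rangle>tn+4\kappa/t$ throughout $\Omega$. Lemma 3 gives $\Pr(\sigma\in\Omega)\le e^{-3\kappa}$, which proves (2). ∎

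### Proof of Corollary 1

By Hoeffding's inequality, with probability at least $1-\delta$ we have $MSE_l(\beta^\circ)\le E[MSE_l(\beta^\circ)]+\Delta_l$ for all $l\ge0$. Then $\beta^\circ$ is feasible for the tightened problem, so its objective value is at least that of $\hat\beta$. Apply Theorem 1 to the tightened problem. ∎

### Proof of Theorem 2

We use the instance of Section 4, for which $4mk\le N\le5mk$. If $C$ is large, then $\gamma\le10^{-4}$ and $m\ge8$. Let $z_j$ and $\tilde z_j$ be the averages of the signs on $A_j$ in the training and test samples. By Hoeffding's inequality, the event $\mathcal E=\{\max_j|z_j|\le\gamma\}$ has probability at least $1-1/n$. We work on $\mathcal E$.

Write $\beta_j=1+u_j$ for $j\le m$. The sum of squares over $G_j$ is $3k+2k(u_j^2-u_jz_j+z_j)$. So the $j$-th constraint reads
$$|u_j-z_j/2|\le r(z_j),\qquad r(z)=\sqrt{2\gamma-z+z^2/4},$$
and $\sqrt\gamma\le r(z)\le2\sqrt\gamma$ for $|z|\le\gamma$. Also,
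$$MSE_L(\beta)=\tfrac12(2-\beta_L)^2+\tfrac12S,\qquad S=\frac1m\sum_{j\le m}\big[(1-u_j)^2+2(1-u_j)z_j+1\big].$$

We claim that the solution is
$$u_j=u(z_j),\quad u(z)=z/2-r(z),\qquad\beta_L=2-d,\quad d=\sqrt{3-S}.$$
At this point $|u_j|\le0.021$, $S\in[1.9,2.1]$ and $d\in[0.9,1.1]$. All coefficients are positive and all constraints are active. The stationarity equations are
$$1-\frac{2mkd}N-\eta_Ld=0,\qquad1-\frac{4k\,r(z_j)}N-\eta_L\frac{1-u_j+z_j}m-\eta_j\frac{2r(z_j)}m=0 .$$
They give $0<\eta_L<1.2$ and $0<\eta_j<m/(2\sqrt\gamma)$. Thus the Karush–Kuhn–Tucker conditions hold, with $\sum_l\eta_l\le n^2$. The objective is strictly convex, so this is the unique solution. Its training and test residuals are bounded by 3.

Since $MSE_L(\hat\beta)=f_L$,
$$MSE_L^{test}(\hat\beta)-f_L=\frac1m\sum_j(1-u_j)(\tilde z_j-z_j)=\frac1m\sum_j\big(u(z_j)-u(0)\big)z_j+Y,$$
where
$$Y=\frac1m\sum_j(1-u_j)\tilde z_j-\frac{1-u(0)}m\sum_jz_j .$$
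On $[-\gamma,\gamma]$, the derivative of $u$ is $\frac12+(1-z/2)/(2r(z))\ge1/(5\sqrt\gamma)$. Moreover $E z_j^2=1/k$ and $\operatorname{Var}(z_j^2)\le2/k^2$. By Chebyshev's inequality, $m^{-1}\sum_jz_j^2\ge1/(2k)$ except with probability $8/m$. In that case the term preceding $Y$ is at least $1/(10k\sqrt\gamma)$.

The $\tilde z_j$ are centred and independent of the training sample, so $E[Y^2\mathbf 1_{\mathcal E}]\le8/(mk)$. Hence
$$\Pr\Big(\mathcal E,\ |Y|>\frac1{20k\sqrt\gamma}\Big)\le\frac{3200\,k\gamma}m=\frac{6400\sqrt{k\log n}}m .$$
For $C$ large, the three failure probabilities sum to at most $0.1$. Outside these failures, the test error exceeds $f_L$ by at least
$$\frac1{20k\sqrt\gamma}=\frac{k^{-3/4}}{20(4\log n)^{1/4}}.$$
Since $1/k\ge L/n$, the result follows. ∎

### Proof of Theorem 3

At a feasible point of (1), the last term of (3) is at most $M^2/N$. So the optimal value of (3) is at most $v+M^2/N$. All terms of (3) are nonnegative, which gives (5).

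For (4), we use the common framework with $M=1$. Let $\Omega$ be the set of $\sigma$ for which some solution $\beta\in\mathcal B$ of (3) has $\langle\sigma,b(\beta)\rangle>C_1\kappa^2(p+\sqrt n)$. Fix one such solution for each $\sigma\in\Omega$, and take
$$F^\sigma=b(\beta),\qquad t=\frac c{\kappa(p+\sqrt n)} .$$
By Lemma 3, for $C_1$ large it suffices to construct disjoint cores.

The solution minimizes $\sum_{l\ge0}w_lh_l$, where $w_0=1$ and $w_l=\exp(h_l(\beta)/\alpha_l)/(L\alpha_l)$. Put $W_i=\sum_{l\ge0:\,i\in G_l}w_l$, and define $Q,Q'$ as in Step 3 above. Let $q_i$ now be the leverages, that is, the diagonal of the hat matrix, of the rows $\sqrt{W_i}\,x_i^{\sigma_i}$, $i\in T$. Then
$$\sum_iq_i\le p,\qquad W_i\big((x_i^{\sigma_i})^\top(\beta-\beta')\big)^2\le q_iQ. \tag{21}$$

Define the core by
$$\sum_{i\in T}\frac{q_i}{\mu_i}\le Cp\kappa,\qquad\sum_{i\in T}\frac1{\mu_i}\le Cn\kappa,\qquad\#\{i\in G_l\cap T:\mu_i\le t\}\le\alpha_l\quad(l\ge1). \tag{22}$$
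By (12), all margins exceed $1/(16n)$ with probability at least $7/8$. By (12) and Markov's inequality, the first two conditions then exclude a further fraction of at most $1/8$ each. The $l$-th count is a sum of independent indicators with mean at most $2t\min\{n,n_l\}\le2c\sqrt{n_l}$. For $c\le\frac14$, it exceeds $\alpha_l$ with probability at most $\exp(4c\sqrt{n_l}-\alpha_l)\le1/(8L)$. Thus the core has at least half the volume of the box.

Suppose the cores of $\sigma\ne\sigma'$ meet. By (13),
$$0<\mu_i+\mu_i'\le t|b_i-b_i'|\le t\qquad(i\in D). \tag{23}$$
So $k_l=|G_l\cap D|$ is at most $\alpha_l$ for $l\ge1$.

Add the quadratic growth inequalities for the two weighted objectives, and use $h_l(\beta)-h_l'(\beta')=\alpha_l\log(w_l/w_l')$. This gives
$$Q+Q'\le2\sum_{l\ge0}\ \sum_{i\in G_l\cap D}\sigma_i(w_l'b_i-w_lb_i')-\sum_{l\ge1}\alpha_l(w_l-w_l')\log\frac{w_l}{w_l'} .$$
Let $v_l=\min\{w_l,w_l'\}$ and $\omega_i=\sum_{l\ge0:\,i\in G_l}v_l$, so that $1\le\omega_i\le\min\{W_i,W_i'\}$. Since $|w_l'b_i-w_lb_i'|\le v_l|b_i-b_i'|+\frac12|w_l-w_l'|$,
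$$Q+Q'\le2\sum_{i\in D}\omega_i|b_i-b_i'|+\sum_{l\ge1}|w_l-w_l'|\Big(k_l-\alpha_l\Big|\log\frac{w_l}{w_l'}\Big|\Big). \tag{24}$$
A term of the last sum can be positive only if $|\log(w_l/w_l')|\le k_l/\alpha_l\le1$. In that case $|w_l-w_l'|\le2v_lk_l/\alpha_l$, so the term is at most $2v_lk_l^2/p$.

Put
$$Y=\sum_{i\in D}\frac{\omega_i(b_i-b_i')^2}{\mu_i+\mu_i'} .$$
By (23), $Y>0$ and the first term on the right of (24) is at most $2tY$. By (23), the Cauchy–Schwarz inequality and (22),
$$k_l^2\le\Big(\sum_{i\in G_l\cap D}\frac{t|b_i-b_i'|}{\mu_i+\mu_i'}\Big)^2\le Ct^2n\kappa\sum_{i\in G_l\cap D}\frac{(b_i-b_i')^2}{\mu_i+\mu_i'} .$$
Therefore $Q+Q'\le C(t+t^2n\kappa/p)\,Y$.

For $i\in D$, one copy of observation $i$ is used for training under $\sigma$ and the other under $\sigma'$. So (6), (21) and (22) give $Y\le Cp\kappa(Q+Q')$. Combining the two bounds,
$$Y\le C(tp\kappa+t^2n\kappa^2)\,Y\le C(c+c^2)\,Y,$$
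which is impossible for small $c$. The cores are disjoint, and (4) follows. ∎
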